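# Truncated Log-concave Sampling with Polylogarithmically Many Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a smooth, strongly log-concave distribution on $\mathbb R^d$ with condition number $\kappa$, and let $K$ be a polytope with $M$ facets and $\mu(K)\ge\alpha$. We sample $\mu$ restricted to $K$, within total variation distance $\varepsilon$, using $\kappa$ times a polylogarithmic number of membership queries and unconstrained draws. The logarithms are those of $d$, $\kappa$, $M$, $1/\alpha$, $1/\varepsilon$ and a sandwiching ratio. No warm start or rounding is needed. The key step shows that the Gaussian measure of a polytope is, up to small relative error, the normalized volume of a random section of dimension polylogarithmic in $M/\alpha$. For general convex bodies we prove that no such algorithm exists: in high dimension, sampling a truncated Gaussian takes $\Omega(1/\alpha)$ membership queries, so rejection sampling is optimal.

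## 1 Introduction

Drawing from a density $\mu\propto e^{-f}$ conditioned on linear inequalities is a basic step in Bayesian inference, truncated statistics and rare-event simulation. Chalkis, Fisikopoulos, Papachristou and Tsigaridas [CFPT21] proposed Reflective Hamiltonian Monte Carlo (ReHMC) for this task. They state a mixing bound of $\widetilde O(\kappa d^2\ell^2)$ steps, where $\ell$ bounds the number of reflections per step, and ask whether the dependence on $d$ and $\ell$ is tight. Behind this lies a question about all algorithms: how much harder does truncation make sampling?

There are two standard answers. Rejection sampling needs $1/\alpha$ membership queries, where $\alpha$ is the probability that an unconstrained draw lands in $K$. Geometric random walks depend only mildly on $\alpha$, but their bounds are at least quadratic in $d$. For $\alpha=d^{-10}$, both are polynomial in the dimension.

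**Our Contribution.** We show that for polytopes both costs can be avoided at once.

1. Truncated sampling reduces to untruncated sampling with a multiplicative overhead of $\kappa$ times a polylogarithm (Theorem 2). The polytope is accessed only through membership queries. It may be very thin, and it need not contain the mode. The same method estimates $\mu(K)$ within relative error.
2. For Gaussians, the dimension can be replaced by $O(H^2+H\log^2M)$, where $H=\log(1/\alpha)$, before any existing algorithm is run (Theorem 1).
3. For general convex bodies, $\Omega(1/\alpha)$ membership queries are necessary once $d\ge\exp(CH^3)$ (Theorem 3).

The powers of the logarithms in Theorem 2 are large, and we have not optimized them. The gain is exponential when $\kappa$ is polylogarithmic and the other parameters are at most quasi-polynomial in $d$. There is no gain when $\log(1/\alpha)$ is of order $d$.

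**Notation.** The function $f\in C^2(\mathbb R^d)$ satisfies $mI\preceq\nabla^2f\preceq LI$, its minimizer is $x^*$, and $\kappa=L/m$. A *polytope* is an intersection of at most $M$ closed halfspaces with nonempty interior, possibly unbounded. We put $w=\log(3M)$. A measure $\nu$ conditioned on $K$ is written $\nu_K$.

We write $\gamma_{z,s}=\mathcal N(z,sI)$ and $\gamma=\gamma_{0,1}$. The density of $\gamma$ is $\varphi$, and $Z,Z'$ are independent standard Gaussian vectors. The Euclidean norm is $|\cdot|$, balls are $\mathbb B(x,r)$, and $\mathbb B^k$ is the unit ball of $\mathbb R^k$. The letters $c,C$ denote positive universal constants.

## 2 Related Work

**Membership-based Methods.** Cousins and Vempala [CV18] compute the Gaussian measure of a convex set containing the unit ball with $\widetilde O(d^3)$ queries. Kook and Vempala [KV26] sample near-isotropic targets from a cold start with $\widetilde O(d^{2.5})$ queries. Liu, Peng, Stepin and Tang [LPST26] use reflected dynamics to round any convex body and estimate its volume with $\widetilde O(d^3)$ queries. We use a volume algorithm as a subroutine, in polylogarithmic dimension.

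**Dimension-free Methods.** Gopi, Lee and Liu [GLL22] sample a Gaussian reweighted by a Lipschitz convex potential, with a number of evaluations roughly quadratic in the Lipschitz constant; see also [Til26] on Gaussian tilting. Replacing a hard constraint by such a penalty incurs a polynomial dependence on the inverse width of $K$. Minimax tilting [Bot17] and elliptical slice sampling [MAM10, GKH20] are practical methods for truncated Gaussians. The latter also searches the span of Gaussian vectors, two at a time. We know of no earlier bound that is polylogarithmic in both $d$ and $1/\alpha$ for arbitrary polytopes with polynomially many facets.

**Unconstrained and Composite Sampling.** Our outer loop is the proximal sampler of Lee, Shen and Tian [LST21]. Composite samplers such as [LST21, LC26] assume the ability to sample Gaussians restricted to $K$. We assume only unconstrained draws with condition number at most 2. These cost $\widetilde O(\sqrt d)$ gradient queries at high accuracy [AC24], and subpolynomial bounds are now known at constant accuracy [Ope26].

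**Gaussian Geometry.** Nazarov proved that a polytope has Gaussian surface area $O(\sqrt{\log M})$; see [KOS08]. That bound is additive, and Lemma 1 is a multiplicative counterpart. Its proof uses the divergence formula for projections [MW00] and a transport identity from [Cor02]. Lemma 2 is a Gaussian version of the hypercontractive subspace sampling of Klartag and Regev [KR11]. Lemma 3 uses stochastic localization [Eld13] as a martingale embedding [EMZ20], and is in the spirit of Hargé's inequality [Har04].

**Lower Bounds.** Our hard bodies combine Nazarov's random polytopes [Naz03] with the maximum construction of Nemirovski and Yudin [NY83]. The closest argument is that of Zhou and Suzuki [ZS26]. They use gated layers and separated queries to prove an $\exp(\Omega(\log^{1/3}d))$ bound for smooth, unconstrained sampling.

## 3 Algorithm

### 3.1 Sampling through Random Sections

**Oracle model.** The algorithm has a membership oracle for $K$. It may also request an *unconstrained draw* from

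$$\mu_{y,s}(dx)\propto\exp\Big(-f(x)-\frac{|x-y|^2}{2s}\Big)dx,\qquad y\in\mathbb R^d,\quad 0<s\le1/L .$$

It is given $m,L,M$, a number $0<\alpha\le\mu(K)$, an accuracy $\varepsilon\in(0,1)$, and $x_0,r,R$ such that

$$\mathbb B(x_0,r)\subseteq K,\qquad r\le L^{-1/2},\qquad R\ge|x_0-x^*|+\sqrt{d/m}.$$

The middle condition can always be met by decreasing $r$. We count real arithmetic operations, and all bounds are in terms of

$$\Lambda=\log\frac{3MR}{\alpha\varepsilon r}.$$

Since $R/r\ge\sqrt{d\kappa}$, this includes $\log d$ and $\log\kappa$.

**Parameters.** Let $A=\lceil C_0\Lambda\rceil$ for a sufficiently large universal constant $C_0$, and set

$$h=A^{-10}/L,\quad\vartheta=A^{-3},\quad\eta=A^{-6},\quad N=A^5,\quad k=A^{15},\quad n=A^{16},\quad s_j=h(1+\vartheta)^{-j}.$$

**Estimating mass.** The procedure $\mathtt{Estimate}(y,s)$ approximates $\mu_{y,s}(K)$. It averages $n$ draws from $\mu_{y,s}$ to get $\bar X$, and draws a $d\times k$ standard Gaussian matrix $G$. It then approximates the fraction of $\mathbb B^k$ on which $\bar X+\sqrt s\,Gu\in K$. The output is the median of $O(A)$ repetitions.

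**Restricting one draw.** A *level-$j$ child* of $y$ is

$$y'=y+\frac{\vartheta}{1+\vartheta}(X-y)+\sqrt{\frac{\vartheta s_j}{1+\vartheta}}\,Z,\qquad X\sim\mu_{y,s_{j-1}}.\tag{1}$$

By Bayes' rule, the law of $X$ given $y'$ is $\mu_{y',s_j}$. The procedure $\mathtt{Restrict}(y_0)$ steers this localization into $K$ and corrects the bias with Rosenbluth weights [RR55]. It computes $\hat p_0=\mathtt{Estimate}(y_0,h)$ and repeats the following trial.

1. For $j=1,\dots,N$, draw $n$ independent level-$j$ children of $y_{j-1}$ and run $\mathtt{Estimate}(\cdot,s_j)$ on each. Let $\bar p_j$ be the average estimate. Choose a child $y_j$ with probability proportional to its estimate, and call that estimate $\hat p_j$.
2. Draw $X\sim\mu_{y_N,s_N}$ and return it with probability $\min\{1,\Omega/4\}$, where
$$\Omega=\frac{\mathbf 1_K(X)}{\hat p_0}\prod_{j=1}^N\frac{\bar p_j}{\hat p_j}.$$

After $A^2$ unsuccessful trials it returns $x_0$.

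**Outer loop.** One step moves from $x$ to $\mathtt{Restrict}(x+\sqrt hZ)$. We run these steps on $O(A^2)$ homothetic copies of $K$ that shrink to $K$. Appendix D gives the schedule.

### 3.2 Query Complexity Analysis

**Dilations.** A uniform point of $\mathbb B^k$ has norm $1-O(1/k)$, so a random section sees Gaussians of slightly different variances. We first show that a polytope is insensitive to this change, in relative terms and wherever it is placed.

**Lemma 1 (App. B.1).** *Let $K$ be a polytope with $\gamma(K)\ge e^{-H}$, where $H\ge1$. If $|\log\lambda|\le c/w$, then*

$$|\log\gamma(\lambda K)-\log\gamma(K)|\le CHw^2|\log\lambda|.$$

**Random Sections.** The fluctuations of a section are controlled without any convexity.

**Lemma 2 (App. B.2).** *Let $\phi:\mathbb R^D\to[0,1]$ have Gaussian mean $\beta\ge e^{-H}$, where $H\ge1$. Let $k\ge H^2$, let $G$ be a $D\times k$ standard Gaussian matrix, and let $W$ be the average of $\phi(G\theta)$ over unit vectors $\theta\in\mathbb R^k$. Then $\mathbb EW=\beta$ and $\operatorname{Var}W\le C\beta^2H^2/k$.*

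**Theorem 1 (Dimension Reduction, App. B.3).** *Let $K\subseteq\mathbb R^d$ be a polytope with $\gamma(K)\ge e^{-H}$, where $H\ge1$. Let $0<\varepsilon<1$ and*

$$k\ge C\big(H^2/\varepsilon^2+Hw^2/\varepsilon\big).$$

*For a $d\times k$ standard Gaussian matrix $G$, put $K_G=\{u\in\mathbb B^k:Gu\in K\}$ and $W=\operatorname{vol}K_G/\operatorname{vol}\mathbb B^k$.*

*(a) We have $\mathbb E\,(W/\gamma(K)-1)^2\le\varepsilon^2$.*

*(b) If $0\in K$ and $u$ is uniform in $K_G$, then the law of $Gu/|u|$ is within total variation distance $\varepsilon$ of $\gamma_K$. When $W=0$, the output may be arbitrary.*

**Comparison with Gaussians.** The next two lemmas take us beyond quadratic $f$.

**Lemma 3 (App. B.4).** *Let $\nu\propto e^{-V}$ have mean $z$, with $V\in C^2$ and $0\prec aI\preceq\nabla^2V\preceq bI$. Put $\chi=(b/a)^2$. Every convex set $K$ with nonempty interior satisfies*

$$\gamma_{z,1/a}(K)^{\chi}\le\nu(K)\le\gamma_{z,1/b}(K)^{1/\chi}.$$

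Call $\nu$ *$\delta$-Gaussian* if these hypotheses hold with $b=1/a=1+\delta$.

**Lemma 4 (App. B.4).** *Let $\nu$ be $\delta$-Gaussian with mean $z$. Let $K$ be a polytope with $\max\{\nu(K),\gamma_{z,1}(K)\}\ge e^{-H}$, where $H\ge1$. If $\delta\le c/(Hw^2)$, then*

$$|\log\nu(K)-\log\gamma_{z,1}(K)|\le C\delta Hw^2.$$

**Subroutines.** Each procedure uses $A^{O(1)}$ queries and draws, and $dA^{O(1)}$ other operations.

**Lemma 5 (App. C.1).** *$\mathtt{Estimate}(y,s)$ always returns a positive number. If $s_N\le s\le h$, $\mu_{y,s}(K)\ge e^{-3A}$ and $|y-x_0|\le Re^{A^2}$, then it returns $(1\pm\eta)\mu_{y,s}(K)$ with probability at least $1-e^{-5A}$.*

**Lemma 6 (App. C.2).** *If $\mu_{y_0,h}(K)\ge e^{-A}$ and $|y_0-x_0|\le Re^A$, then the output of $\mathtt{Restrict}(y_0)$ is within total variation distance $e^{-A/2}$ of $(\mu_{y_0,h})_K$.*

**Main Result.** The hypotheses of Lemma 6 hold with high probability throughout the outer loop. This gives the following.

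**Theorem 2 (Main Result, App. D).** *In the model of Section 3.1, one can sample within total variation distance $\varepsilon$ of $\mu_K$ using $\kappa\Lambda^{O(1)}$ membership queries, $\kappa\Lambda^{O(1)}$ unconstrained draws and $\kappa d\Lambda^{O(1)}$ other operations. With an additional factor $\varepsilon^{-2}$ in these bounds, one can estimate $\mu(K)$ within a factor $1\pm\varepsilon$ with probability at least $3/4$.*

**Implications.** Approximate draws suffice, since their total variation errors add. Hence gradient bounds for well-conditioned unconstrained sampling, at accuracy $\varepsilon/(\kappa\Lambda^{O(1)})$, carry over to the truncated problem with overhead $\kappa\Lambda^{O(1)}$. For a standard Gaussian and an explicit constraint matrix with $\mathrm{nnz}$ nonzero entries, the total time is $(\mathrm{nnz}+d)\Lambda^{O(1)}$.

## 4 Discussion

**General Convex Bodies.** Theorem 2 fails without a bound on the number of facets, even for Gaussians.

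**Theorem 3 (App. E).** *Let $\alpha$ be smaller than a universal constant, and put $H=\log(1/\alpha)$. Let $1/H\le\delta\le1/2$ and $d\ge\exp(CH^2/\delta)$. Suppose a randomized algorithm makes at most $q$ membership queries and samples within total variation distance $1/2$ of $\gamma_K$, for every convex body with*

$$\mathbb B(0,1)\subseteq K\subseteq\mathbb B(0,2\sqrt d),\qquad\gamma(K)\ge\alpha.$$

*Then $q\ge c\,\alpha^{-(1-\delta)}$.*

With $\delta=1/H$ this gives $q\ge c/\alpha$, matching rejection sampling. With $\delta=1/2$ and $H$ of order $\sqrt{\log d}$, it gives $q\ge\exp(c\sqrt{\log d})$, which rules out a polylogarithmic bound.

The obstruction is sensitivity to dilation. Suppose $K$ is convex, contains $0$, and satisfies $\gamma(K/2)\ge e^{-H}$. Concavity of $\lambda\mapsto\log\gamma(\lambda K)$ gives $\gamma(K)\le\gamma(\lambda K)\le\lambda^{4H}\gamma(K)$ for $\lambda\ge1$. The proof of Theorem 1 then applies with $k\ge CH^2/\varepsilon^2$.

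**Number of Reflections.** Consider exact reflective Hamiltonian dynamics for $\gamma_K$, where the polytope $K$ contains $\mathbb B(0,r)$. At stationarity, the mean number of reflections per unit time is $\int_{\partial K}\varphi\,/(\sqrt{2\pi}\,\gamma(K))$. Since $\frac d{d\lambda}\gamma(\lambda K)|_{\lambda=1}\ge r\int_{\partial K}\varphi$, Lemma 1 bounds this rate by $CHw^2/r$. For $[-1,1]^d$ we have $H\asymp d$, which agrees up to logarithms with the linear growth conjectured in [CFPT21].

## 5 Conclusions & Future Work

The cost of truncation to a polytope is polynomial in the information $\log(1/\alpha)$ carried by the constraints, with only polylogarithmic dependence on the dimension. For general convex bodies given by membership, the cost can be exponential in that information.

Two questions remain open. The first is the optimal power of $\log(1/\alpha)$ in Theorem 2. The second is whether boundary normals, which ReHMC uses, allow a polylogarithmic bound for every convex body. Theorem 3 does not cover that oracle.

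---

# Supplementary Material

## A Standard Facts

Let $\nu\propto e^{-V}$ be $a$-strongly log-concave on $\mathbb R^d$, possibly restricted to a convex set. Facts F1–F3 are classical; see [BGL14] for the functional inequalities.

**(F1)** The covariance of $\nu$ is at most $I/a$, and the mean squared distance to its mode is at most $d/a$. A 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-at^2/2}$. If $V\in C^2(\mathbb R^d)$ and $\nabla^2V\preceq bI$, the covariance is at least $I/b$.

**(F2)** The Talagrand and log-Sobolev inequalities give

$$W_2^2(\rho,\nu)\le\frac2a\,\mathrm{KL}(\rho\|\nu)\le\frac1{a^2}\,\mathbb E_\rho\Big|\nabla\log\frac{d\rho}{d\nu}\Big|^2.$$

**(F3)** For convex $K$, the function $\log\nu(x+\lambda K)$ is jointly concave in $x$ and $\lambda>0$ (Prékopa).

**(F4)** For $0<\lambda\le1$, convexity of $V$ and a change of variables give

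$$\nu\big(x_0+\lambda(K-x_0)\big)\ge\lambda^de^{-(1-\lambda)(V(x_0)-\min V)}\,\nu(K).$$

## B Gaussian Measure of Polytopes

### B.1 Proof of Lemma 1

**Distance to a dilate.** Let $P$ be the Euclidean projection onto $\lambda K$. Put $v(x)=x-P(x)$ and $D(\lambda)=\mathbb E|v(Z)|^2$. The map $P$ is piecewise affine. Almost everywhere, $Q=\nabla v$ is the orthogonal projection onto the span of the constraint normals active at $P(x)$, and $Qv=v$. Let $j$ be the rank of $Q$. Gaussian integration by parts gives

$$\mathbb Ej=\mathbb E\langle Z,v\rangle=\mathbb E\langle QZ,v\rangle\le\sqrt{D\cdot\mathbb E|QZ|^2}.$$

If $Q_S$ projects onto the span of a fixed linearly independent set $S$ of normals, then $\mathbb Ee^{|Q_SZ|^2/4}=2^{|S|/2}$. Summing over $S$,

$$\mathbb Ee^{|QZ|^2/4-wj}\le\Big(1+\frac{\sqrt2}{3M}\Big)^M\le e.$$

By Jensen's inequality, $\mathbb E|QZ|^2\le4w\,\mathbb Ej+4$. Therefore $\mathbb Ej\le8wD+1$.

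The function $\operatorname{dist}^2(x,\lambda K)$ is homogeneous of degree two in $(x,\lambda)$, with $x$-gradient $2v$. Euler's identity gives $\lambda D'=2D-2\mathbb Ej$, so $|\lambda D'|\le16w(D+1)$. Also $D(1)\le W_2^2(\gamma,\gamma_K)\le2H$ by (F2). Grönwall's inequality now yields

$$D(\lambda)\le CH,\qquad\mathbb Ej\le CwH\qquad\text{for }|\log\lambda|\le\frac1{16w}.\tag{2}$$

**From distance to measure.** Let $\omega(t)=t-1-\log t\ge0$. For a Lipschitz map $T$ whose derivative is almost everywhere symmetric and positive definite, integration by parts gives

$$\mathcal E(T):=\mathbb E\log\frac{\varphi(Z)}{\varphi(T(Z))\det\nabla T(Z)}=\mathbb E\Big[\tfrac12|T(Z)-Z|^2+\operatorname{tr}\omega(\nabla T(Z))\Big].$$

Let $T_0$ be the Brenier map from $\gamma$ to $\gamma_K$. It is the gradient of a convex function and is 1-Lipschitz [Caf00]. Almost everywhere, $B=\nabla T_0$ is positive definite and $\varphi(T_0)\det B=\gamma(K)\varphi$ [McC97]. Thus $\mathcal E(T_0)\le H$.

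The map $T=(P+T_0)/2$ takes values in $\frac{1+\lambda}2K$, and $\nabla T=(I+B-Q)/2\succ0$. Being monotone, $T$ is injective on the set where it has a positive definite derivative. The area formula and Jensen's inequality give

$$\gamma\big(\tfrac{1+\lambda}2K\big)\ge\int\varphi(T)\det\nabla T\ge e^{-\mathcal E(T)}.$$

To bound $\mathcal E(T)$, put $F=(I+B^{-1})^{-1}$. Write $Q=UU^\top$, where $U$ has orthonormal columns $u_1,\dots,u_j$ chosen so that $U^\top FU$ is diagonal. Sylvester's identity gives

$$\det(I+B-Q)=\det(I+B)\det(U^\top FU).$$

By Jensen's inequality and the scalar bound $\log(1+1/t)\le\omega(t)+2$,

$$-\log\det(U^\top FU)\le\sum_{i=1}^j\langle u_i,\log(I+B^{-1})u_i\rangle\le\operatorname{tr}\omega(B)+2j.$$

Since $\omega$ is convex and $\omega(1)=0$, it follows that

$$\operatorname{tr}\omega(\nabla T)=\operatorname{tr}\omega\Big(\frac{I+B}2\Big)-\frac j2-\log\det(U^\top FU)\le\frac32\big(\operatorname{tr}\omega(B)+j\big).$$

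Together with (2), this gives $\mathcal E(T)\le\frac32H+\frac14D+\frac32\mathbb Ej\le CwH$.

**Conclusion.** The function $-\log\gamma(\lambda K)$ is convex by (F3). We have shown that it lies in $[0,CwH]$ on an interval $|\lambda-1|\le c/w$. It is therefore $Cw^2H$-Lipschitz on the middle half of that interval. ∎

### B.2 Proof of Lemma 2

For fixed $\theta$, the vector $G\theta$ is standard Gaussian, so $\mathbb EW=\beta$. Let

$$S(t)=\mathbb E\,\phi(Z)\,\phi\big(tZ+\sqrt{1-t^2}Z'\big)=\sum_{i\ge0}b_it^i.$$

The Hermite expansion gives $b_i\ge0$ and $b_0=\beta^2$. Nelson's hypercontractive inequality gives, for $0\le t\le1$,

$$S(t)\le\|\phi\|_{L^{1+t}(\gamma)}^2\le\beta^{2/(1+t)}\le\beta^2e^{2Ht}.$$

We have $\mathbb EW^2=\mathbb ES(t)$, where $t$ is the inner product of two independent uniform unit vectors in $\mathbb R^k$. By symmetry, $\operatorname{Var}W=\mathbb ES_+(t)$, where $S_+(t)=\sum_{i\ge1}b_{2i}t^{2i}$.

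For $|t|\le1/H$, termwise comparison gives $S_+(t)\le H^2t^2S(1/H)$. For larger $|t|$, we have $S_+(t)\le H^2t^2S(|t|)$. In both cases,

$$S_+(t)\le e^2\beta^2H^2t^2e^{2H|t|}.$$

The variable $\sqrt k\,t$ is subgaussian with a universal constant, and $H\le\sqrt k$. Taking expectations finishes the proof. ∎

### B.3 Proof of Theorem 1

Write a uniform point of $\mathbb B^k$ as $u=\rho\theta$, where $\theta$ is a uniform unit vector and $\Pr[\rho\le t]=t^k$. Put $\phi(x)=\Pr[\rho x\in K]$. Then $W$ is the spherical average in Lemma 2, and $\beta=\mathbb E\gamma(K/\rho)$.

Let $\tau=CHw^2$. For $\rho\ge e^{-c/w}$, Lemma 1 gives

$$\rho^\tau\le\gamma(K/\rho)/\gamma(K)\le\rho^{-\tau}.$$

For large $C$ the upper bound also holds at smaller $\rho$, since then $\rho^{-\tau}\ge e^H$. We have $\mathbb E\rho^{\pm\tau}=k/(k\pm\tau)$ and $\Pr[\rho<e^{-c/w}]=e^{-ck/w}$. Hence $\beta=(1+O(\tau/k))\gamma(K)$, and Lemma 2 proves (a).

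For (b), condition the independent pair $(G,u)$ on $Gu\in K$. Under this law, $u$ given $G$ is uniform in $K_G$, and $G\theta$ has law $\phi\gamma/\beta$. The matrix $G$ has density $W/\beta$ with respect to its original law. So this experiment is within total variation distance $\frac12\mathbb E|W/\beta-1|=O(H/\sqrt k)$ of the one in the theorem.

Since $0\in K$, we have $\phi\ge\mathbf 1_K$. Thus $\phi\gamma/\beta$ is within $1-\gamma(K)/\beta=O(\tau/k)$ of $\gamma_K$. ∎

### B.4 Proofs of Lemmas 3 and 4

*Lemma 3.* Let $X\sim\nu$, and observe $tX$ plus an independent standard Brownian motion. Let $z_t$ and $\Sigma_t$ be the conditional mean and covariance of $X$. The stochastic localization equation is $dz_t=\Sigma_t\,dB_t$ for a Brownian motion $B$. Moreover $z_0=z$, and $z_t\to X$ almost surely. The conditional potential has Hessian $\nabla^2V+tI$, so (F1) gives

$$(b+t)^{-1}I\preceq\Sigma_t\preceq(a+t)^{-1}I.$$

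Fix $a'\in\{a,b\}$. Put $\sigma_t=(a'+t)^{-1}$ and $g(t,x)=\log\gamma_{x,\sigma_t}(K)$. The function $g$ is concave in $x$, and the heat equation gives

$$\partial_tg=-\tfrac12\sigma_t^2\big(\Delta g+|\nabla g|^2\big).$$

For $p>0$, Itô's formula shows that the bounded process $e^{pg(t,z_t)}$ has drift

$$\frac p2e^{pg}\Big[\operatorname{tr}\big((\Sigma_t^2-\sigma_t^2I)\nabla^2g\big)+\big(p|\Sigma_t\nabla g|^2-\sigma_t^2|\nabla g|^2\big)\Big].$$

For $(a',p)=(a,\chi)$, both terms are nonnegative. For $(a',p)=(b,1/\chi)$, both are nonpositive. Since $\nu(\partial K)=0$, the process converges almost surely to $\mathbf 1_K(X)$. Comparing its initial value with its limiting expectation proves both inequalities. ∎

*Lemma 4.* Here $\chi=1+O(\delta)\le2$. By the hypothesis and the upper bound in Lemma 3, one of $\gamma_{z,1}(K)$ and $\gamma_{z,1/b}(K)$ is at least $e^{-2H}$. Apply Lemma 1 in coordinates that make this Gaussian standard. It shows that the logarithms of $\gamma_{z,1/b}(K)$, $\gamma_{z,1}(K)$ and $\gamma_{z,1/a}(K)$ differ by $O(\delta Hw^2)$. Lemma 3 then gives the claim. ∎

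## C Analysis of the Subroutines

Throughout, $A$ exceeds any required universal constant. We use $w\le A$ and $he^{-A^2}\le s_N\le he^{-A^2/2}$.

### C.1 Proof of Lemma 5

Rescale so that $s=1$. Let $z$ be the mean of $\mu_{y,s}$, and put $p=\mu_{y,s}(K)$ and $\Psi(x)=\gamma_{x,1}(K)$. The measure $\mu_{y,s}$ is $A^{-10}$-Gaussian, so Lemma 4 gives $\Psi(z)=(1+O(A^{-7}))p$.

**Replacing the mean.** The point $\bar X$ may be far from $z$, but we show that $\Psi(\bar X)$ is close to $\Psi(z)$.

The potential of $(\bar X+Z,\bar X+Z')$ has Hessian $I$ minus the conditional covariance of $(\bar X,\bar X)$ given that vector. Under this conditioning, the $n$ draws remain jointly 1-strongly log-concave. By (F1), the conditional covariance is at most $(2/n)I$. The vector is therefore $(3/n)$-Gaussian. The same argument applies to $\bar X+Z$.

Apply Lemma 4 to these two laws, with the polytopes $K\times K$ and $K$ respectively. It gives

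$$\mathbb E\Psi(\bar X)^i=\big(1+O(A^{-13})\big)\Psi(z)^i,\qquad i=1,2.$$

By Chebyshev's inequality, $\Psi(\bar X)=(1\pm\eta/4)p$ with probability at least $0.99$.

On this event, apply Theorem 1(a) to $K-\bar X$, with $H=4A$ and accuracy $\eta/100$. With probability at least $0.99$, the section

$$S=\{u\in\mathbb B^k:\bar X+Gu\in K\}$$

has normalized volume $(1\pm\eta/4)\Psi(\bar X)$.

**Finding a ball in the section.** The mode of $\mu_{y,s}$ is a nonexpansive function of $y$ that fixes $x^*$. Hence (F1) gives

$$\mathbb E_{\mu_{y,s}}|X-x_0|\le|y-x_0|+2R.\tag{3}$$

It follows that, with probability at least $0.99$, each of $|\bar X-x_0|$, $\|G\|$, $1/r$ and $d$ is at most $e^{2A^2}$ in the rescaled units.

Put $\xi=e^{-5A^2}$ and $K^-=x_0+(1-\xi)(K-x_0)$. By (F4), $\gamma_{\bar X,1}(K^-)\ge\Psi(\bar X)/2$. Theorem 1(a) shows that the section of $K^-$ is nonempty with probability at least $0.99$.

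Let $g(x)=\inf\{t>0:x_0+(x-x_0)/t\in K\}$. This function is convex and $(1/r)$-Lipschitz, and bisection evaluates it with logarithmically many membership queries. Thus $F(u)=g(\bar X+Gu)$ is convex and $e^{4A^2}$-Lipschitz, with $\min_{\mathbb B^k}F\le1-\xi$.

The ellipsoid method minimizes such a function over a ball from approximate values. Its running time is polynomial in the dimension and in the logarithms of the Lipschitz constant and inverse accuracy [GLS88, §4.3]. It finds $u_0\in\mathbb B^k$ with $F(u_0)\le1-\xi/2$. For $\rho=e^{-10A^2}$, we then have

$$\mathbb B((1-\rho)u_0,\rho)\subseteq S\subseteq\mathbb B^k.$$

**Computing the volume.** Given these balls, the algorithm of [LV06] approximates $\operatorname{vol}S$ within a factor $1\pm\eta/4$, with probability at least $0.99$. Its cost is polynomial in $k$, $1/\eta$ and $\log(1/\rho)$. A query to $S$ takes one query to $K$ and $O(dk)$ operations.

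A repetition that exceeds its budget or fails to produce a positive number returns 1. Each repetition is accurate with probability at least $0.9$, so the median of $O(A)$ repetitions fails with probability at most $e^{-5A}$. ∎

### C.2 Proof of Lemma 6

Put $\nu=\mu_{y_0,h}$ and $p_j(y)=\mu_{y,s_j}(K)$. Condition on $\hat p_0=(1\pm\eta)\nu(K)$, which fails with probability at most $e^{-5A}$.

Let $\mathbb P$ be the law of a trial. Let $\mathbb U$ be its law when each $y_j$ is instead chosen uniformly among the children. Then $d\mathbb U/d\mathbb P=\prod_j\bar p_j/\hat p_j$. Under $\mathbb U$, we have $X\sim\nu$, and the conditional probability that $X\in K$ given $y_j$ is $p_j(y_j)$. For a Borel set $E$,

$$\mathbb P[\text{accept},\,X\in E]=\frac1{4\hat p_0}\,\mathbb E_{\mathbb U}\big[\mathbf 1_{E\cap K}(X)\min\{1,4/\Omega\}\big].$$

It therefore suffices to prove

$$\mathbb U[X\in K,\ \Omega>4]\le A^{O(1)}e^{-2A}.\tag{4}$$

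Indeed, a trial then succeeds with probability at least $1/5$, and an accepted point has law within $A^{O(1)}e^{-A}$ of $\nu_K$. All probabilities below are under $\mathbb U$.

**The mass stays large.** For each $j$, the probability that $X\in K$ and $p_j(y_j)<e^{-2A}$ is at most $e^{-2A}$.

**The centers stay bounded.** By (1) and (3), every child has expected distance at most $Re^A+3NR$ from $x_0$. So all children lie within $Re^{A^2}$ of $x_0$, except with probability at most $e^{-2A}$.

**Children have comparable masses.** The vector $s_j\nabla\log p_j(y)$ is the difference between the means of $(\mu_{y,s_j})_K$ and $\mu_{y,s_j}$. By (F2), its norm is at most $\sqrt{2s_j\log(1/p_j(y))}$. Hence $\Theta=\sqrt{\log(1/p_j)}$ is $(2s_j)^{-1/2}$-Lipschitz.

In (1), the child is a $\sqrt{\vartheta s_j}$-Lipschitz function of the 1-strongly log-concave vector $(X/\sqrt{s_{j-1}},Z)$. Given the parent, let $\theta=\mathbb E\Theta(y')$. By (F1),

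$$\Pr\big[|\Theta(y')-\theta|>A^{-3/4}\big]\le2e^{-A^{3/2}}.$$

Call a child *typical* if it avoids this event.

Suppose $p:=p_{j-1}(y_{j-1})\ge e^{-2A}$. Since $\mathbb Ee^{-\Theta(y')^2}=p$, we must have $\theta\le2\sqrt A$. Typical children therefore have mass $(1+O(A^{-1/4}))e^{-\theta^2}$. Their conditional mean mass is $(1+O(e^{2A-A^{3/2}}))p$. In particular, all typical masses lie in $[p/2,2p]$.

Hoeffding's inequality now applies, with $n\eta^2=A^4$. Except with probability at most $e^{-2A}$, all $n$ children are typical and their average mass is at most $(1+\eta)p$. These children satisfy the mass hypothesis of Lemma 5.

**The final mass is at least one half.** Let $X'$ be an independent copy of $X$ given $y_N$. Then

$$\mathbb U[X\in K,\ p_N(y_N)<1/2]\le2\,\mathbb U[X\in K,\ X'\notin K].$$

The potential of $\nu$ is $(2/h)$-smooth, so its conditional density on any line is at most $h^{-1/2}$. Enlarging the convex set $K$ one coordinate at a time gives

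$$\nu\big((K+[-t,t]^d)\setminus K\big)\le2dt/\sqrt h.$$

Also $\mathbb E|X-X'|^2\le2ds_N$. Taking $t=s_N^{1/3}h^{1/6}$, we obtain

$$\mathbb U[X\in K,\ X'\notin K]\le\frac{2dt}{\sqrt h}+\frac{2ds_N}{t^2}=4d(s_N/h)^{1/3}\le e^{-2A}.$$

**Conclusion.** Exclude the exceptional events above and the failures in Lemma 5. Their total probability is $A^{O(1)}e^{-2A}$. On the remaining part of $\{X\in K\}$,

$$\Omega=\frac1{\hat p_N}\prod_{j=1}^N\frac{\bar p_j}{\hat p_{j-1}}\le\frac2{1-\eta}\Big(\frac{(1+\eta)^2}{1-\eta}\Big)^N\le4,$$

because $N\eta=1/A$. This proves (4). ∎

## D Proof of Main Result (Theorem 2)

**The schedule.** Let $J=2A^2$. Put $a_i=e^A(1-1/A)^i$ for $0\le i<J$, and $a_J=0$. Define

$$K_i=x_0+(1+a_i)(K-x_0).$$

Each $K_i$ satisfies the assumptions made on $K$, and a query to $K_i$ is one query to $K$. Markov's inequality gives $\mu(K_0)\ge1-e^{\Lambda-A}$.

We claim that $\mu(K_{i+1})\ge\mu(K_i)/2$ for every $i$. For $i<J-1$, (F3) gives

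$$\log\mu(K_{i+1})\ge(1-1/A)\log\mu(K_i)+(\log\alpha)/A\ge\log\mu(K_i)-\Lambda/A.$$

For the last step use (F4), together with $a_{J-1}\le2e^{-A}$, $d\le e^{2\Lambda}$ and $f(x_0)-f(x^*)\le LR^2\le e^{2\Lambda}$.

**The exact chain.** Fix $i$ and put $\pi=\mu_{K_i}$. The proximal step draws $y=x+\sqrt hZ$ and then $x'\sim(\mu_{y,h})_{K_i}$. It is a Gibbs update, so it preserves $\pi$.

The conditional laws are $(m+1/h)$-strongly log-concave. For two centers $y,y'$, the logarithm of their density ratio has gradient $(y-y')/h$. By (F2), their $W_2$ distance is at most $|y-y'|/(1+mh)$. One step therefore contracts $W_2$ by the factor $(1+mh)^{-1}$.

Also $\|\gamma_{x,h}-\gamma_{x',h}\|_{TV}\le|x-x'|/(2\sqrt h)$. After $T+1$ steps from $x$, the total variation distance to $\pi$ is thus at most

$$\frac{W_2(\delta_x,\pi)}{2\sqrt h\,(1+mh)^T}.$$

Take $T=\lceil\kappa A^{12}\rceil$, and call $T+1$ steps a *block*. For $x\sim\pi$ we have $\mathbb EW_2(\delta_x,\pi)\le2R$, so the displayed bound has expectation at most $e^{-A}$. Hence $b$ successive block endpoints of a stationary chain are jointly within $be^{-A}$ of independent samples.

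**Annealing.** Start at $x_0$ and run one block with no constraint, using unconstrained draws. The same contraction bound puts the result within $e^{-A}$ of $\mu$, and hence within $2e^{\Lambda-A}$ of $\mu_{K_0}$.

In phase $i$, run $A$ blocks on $K_i$ and keep the first endpoint that lies in $K_{i+1}$. If there is none, use $x_0$. From an exact sample of $\mu_{K_i}$, this gives a point within $Ae^{-A}+2^{-A}$ of $\mu_{K_{i+1}}$.

**Implementation error.** In a stationary chain, the center $y$ has density $\mu_{y,h}(K_i)/\mu(K_i)$ with respect to $\mu*\gamma_{0,h}$. Consequently,

$$\Pr[\mu_{y,h}(K_i)<e^{-A}]\le e^{-A}/\alpha,\qquad\Pr[|y-x_0|>Re^A]\le2e^{-A}/\alpha.$$

By Lemma 6, replacing an exact conditional draw by $\mathtt{Restrict}$ adds error at most $2e^{-A/2}$ per step. Couple the exact and implemented algorithms step by step and phase by phase. The total error is at most $\kappa A^{O(1)}e^{-A/2}$. Since $\kappa\le e^{2\Lambda}$, this is at most $\varepsilon$ when $C_0$ is large. There are $\kappa A^{O(1)}$ steps, which gives the stated costs.

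**Estimating $\mu(K)$.** Each ratio $\mu(K_{i+1})/\mu(K_i)$ is at least $1/2$. Estimate it by its empirical frequency among $\lceil CJ/\varepsilon^2\rceil$ additional block endpoints. For independent exact samples, the product of these frequencies has mean $\mu(K)/\mu(K_0)$ and relative variance at most $\varepsilon^2/100$. Chebyshev's inequality and the same coupling finish the proof. ∎

## E Proof of the Lower Bound (Theorem 3)

The body has constraints at many angular scales. A coarse constraint is visible only at points that nearly satisfy all finer ones. Moving far enough to repair it forces the algorithm to deal with new fine constraints.

Terms $o(1)$ refer to $\alpha\to0$, uniformly in $\delta$ and $d$. We may assume $q\le1/\alpha$. Set

$$k=\lceil1/\alpha\rceil+1,\qquad J=\lfloor(H-2)/\delta\rfloor,\qquad t_j=k^{5j},\qquad T=k^{14J}.$$

The hypothesis gives $d\ge T^3$. Also $\log t_J=O(H^3)=o(k)$.

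### E.1 The Hard Bodies

Let $\bar\Phi$ be the standard normal upper tail. Take independent Poisson processes $\Xi_1,\dots,\Xi_J$ on $\mathbb R^d$, where $\Xi_j$ has intensity $\delta\gamma/\bar\Phi(t_j)$. For a unit vector $u$, define

$$\zeta_j(u)=t_j\max_{g\in\Xi_j}(\langle g,u\rangle-t_j)_+,\qquad F(u)=\max_jk^{4j}\zeta_j(u),$$

with an empty maximum equal to zero. The function $|x|(T+F(x/|x|))$ is the maximum of $T|x|$ and the functions

$$(T-k^{4j}t_j^2)|x|+k^{4j}t_j\langle g,x\rangle,\qquad g\in\Xi_j.$$

All of these are convex, so

$$K=\Big\{x:\ |x|\big(T+F(x/|x|)\big)\le(T+\tfrac12)\sqrt d\Big\}$$

is a convex body inside $\mathbb B(0,2\sqrt d)$.

The expected number of Poisson points is at most $Je^{t_J^2}$, and $t_J^2\le d^{1/3}$. With probability $1-o(1)$, they all have norm at most $2\sqrt d$. In that case $F\le T\sqrt d/2$, so $\mathbb B(0,1)\subseteq K$.

Let $S$ be the shell $\big||x|/\sqrt d-1\big|\le1/(4T)$. Then $\gamma(S^c)\le2e^{-cd/T^2}=o(\alpha)$. For $x\in S$,

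$$F(x/|x|)=0\ \Longrightarrow\ x\in K\ \Longrightarrow\ F(x/|x|)\le1.\tag{5}$$

Condition on the numbers of points $|\Xi_j|$. The expected spherical measure of $\{F=0\}$ is

$$\beta=\prod_j(1-\bar\Phi(t_j))^{|\Xi_j|}.$$

The sum $\sum_j|\Xi_j|\bar\Phi(t_j)$ has mean $\delta J$ and variance $o(1)$. Hence $\beta=(1+o(1))e^{-\delta J}$ with probability $1-o(1)$.

Apply Lemma 2, with $d$ in the role of $k$, to the matrix whose rows are the Poisson points. Since $H^2/d=o(1)$, the spherical measure of $\{F=0\}$ is $(1+o(1))\beta$ with probability $1-o(1)$. By (5) and $\delta J\le H-2$, it follows that $\gamma(K)\ge\alpha$ with probability $1-o(1)$.

Append the algorithm's output to its queries, making at most $k$ in total. By its guarantee and (5), some query direction satisfies $F(u)\le1$ with probability at least $1/2-o(1)$.

### E.2 Reduction to $k$ Dimensions

Give the algorithm the exact value $F(u)$ for each query direction $u$. This determines the membership answer.

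Fix the algorithm's coins, and apply Gram–Schmidt to its successive directions. Each new basis vector is determined by the coordinates of the Poisson points along the earlier ones. Their coordinates along the new vector are therefore fresh independent Gaussians. We may thus assume that the processes $\Xi_j$ and all queries lie in $\mathbb R^k$.

Delete from $\Xi_j$ all points with $|g|^2>t_j^2+k^2$. We use $\Pr[\chi_k^2>x]\le(ex/k)^{k/2}e^{-x/2}$ for $x>k$, and $\bar\Phi(t_j)\ge e^{-t_j^2/2}/(3t_j)$. The expected number of deleted points is at most

$$3Jt_J^{k+1}e^{-k^2/2}\le e^{-k}.$$

The remaining processes are still Poisson, and the algorithm still finds a direction with $F(u)\le1$ with probability at least $1/3$. The identity

$$2t_j(\langle g,u\rangle-t_j)=|g|^2-t_j^2-|g-t_ju|^2$$

now has three consequences.

1. We have $\zeta_j\le k^2/2$.
2. The function $\zeta_j$ is $kt_j$-Lipschitz, because $|g-t_ju|\le k$ wherever the right side is positive.
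3. If $|u-u'|>2k/t_j$, then the regions $\{\langle g,u\rangle>t_j\}$ and $\{\langle g,u'\rangle>t_j\}$ are disjoint inside the retained ball.

### E.3 Counting Queries

For $0\le j\le J$, say that a query $u$ *reaches level $j$* if $\zeta_i(u)\le1/k$ for all $i>j$. A query with $F(u)\le1$ reaches level 0.

If $\zeta_i(u)>1/k$, property 1 shows that the levels below $i$ do not affect $F(u)$. We can therefore answer a query by inspecting only the levels it reaches, in decreasing order. At level $j$, we reveal the points of $\Xi_j$ with $\langle g,u\rangle>t_j$.

A query reaching level $j\ge1$ is a *$j$-seed* if no earlier query reaching level $j$ lies within $2k/t_j$ of it. A seed is *blocked* if $\zeta_j(u)>2/k$. Let $N_j$ count the $j$-seeds, and let $B_j$ count the blocked ones.

By property 3, the region inspected at a seed is unexplored. The standard Mills ratio bound gives

$$\bar\Phi\big(t_j+2/(kt_j)\big)\ge(1-3/k)\bar\Phi(t_j).$$

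Allowing for the deleted points, each seed is therefore blocked with conditional probability at least

$$b=1-e^{-\delta(1-4/k)},$$

given everything revealed earlier. Hence $\mathbb EB_j\ge b\,\mathbb EN_j$.

Let $P_j$ be the largest number of queries that reach level $j$ and have pairwise distances at least $\Delta_j=1/(k^2t_j)$. We claim that, for $1\le j\le J$,

$$N_j\ge P_{j-1},\qquad P_j\ge P_{j-1}+B_j.\tag{6}$$

Take a set of queries attaining $P_{j-1}$. All of them also reach level $j$.

For the first inequality, follow earlier neighbors backward from such a query. This leads to a $j$-seed within distance $2k^2/t_j$. Since $4k^2/t_j<\Delta_{j-1}$, distinct queries in the set lead to distinct seeds.

For the second, every query in the set has $\zeta_j\le1/k$. By property 2, it is at distance at least $\Delta_j$ from every blocked $j$-seed. The seeds themselves are more than $2k/t_j\ge\Delta_j$ apart. Adding the blocked seeds to the set proves (6).

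Taking expectations gives $\mathbb EP_j\ge(1+b)\mathbb EP_{j-1}$. Since $\mathbb EP_0\ge1/3$,

$$q+1\ge\mathbb EP_J\ge\tfrac13(1+b)^J.$$

Finally, $\log(2-e^{-x})\ge x-x^2$ for $0\le x\le1$. Therefore

$$J\log(1+b)\ge(H-3)(1-\delta-4/k)\ge(1-\delta)H-O(1),$$

and $q\ge c\,\alpha^{-(1-\delta)}$. ∎
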